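# Optimal Rates for Linear Regressions with Errors in all Variables and Possibly Normal Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear errors-in-variables model with normal regressors can be identified when its errors have no normal component. This paper determines how accurately the coefficients can then be estimated. The errors are independent, and their unknown characteristic functions decay polynomially with orders that sum to $\alpha>3/2$. We assume moment bounds, nondegenerate regressors, coefficients bounded away from zero and infinity, and an integrable characteristic function for the structural error. First, we prove a minimax lower bound of order $n^{-2/(2\alpha+1)}$. It holds locally at every model with $p$ centered normal regressors and Laplace errors, where it equals $n^{-2/(4p+5)}$. Hence the root-$n$ rate of Ben-Moshe (2021) has no locally uniform extension to these identified models. Second, we construct an estimator that attains the bound without knowledge of $\alpha$ and without any nongaussianity assumption on the regressors. Third, at the same normal–Laplace models, the smallest confidence sets that remain valid when polynomial decay is not assumed have diameter of exact order $n^{-2/(2\alpha+1)}(\ln n)^{(2\alpha-3)/(2\alpha+1)}$.

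## 1 Introduction

There are two routes to identifying a linear regression with mismeasured regressors when no instruments or repeated measurements are available. Either the regressors are nonnormal, or the errors have no normal component to trade with the regressors. Reiersøl (1950) establishes this for one regressor, and Ben-Moshe (2021) studies several regressors. Ben-Moshe illustrates the second route with jointly normal regressors and Laplace errors.

Estimation with unknown error distributions has followed the first route. Geary (1941) and Erickson and Whited (2002) use higher moments of the regressors, and Nghiem et al. (2020) use their asymmetry. The root-$n$ estimator of Ben-Moshe (2021, Theorem 3.1) rules out normal linear combinations of the regressors, so it does not cover the normal–Laplace example. Hong and Tamer (2003) treat Laplace measurement errors but take their parametric form as known. This paper asks how far estimation can go when the errors are unknown and the regressors may be normal.

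The answer depends on the smoothness of the errors. Suppose that they are independent and that their characteristic functions decay polynomially, with orders summing to $\alpha>3/2$. Under the boundedness conditions in Assumption 2.1, we show that the minimax rate is
$$r_n=n^{-2/(2\alpha+1)}.$$

The first contribution is the lower bound. It holds locally at every model with centered normal regressors and Laplace errors, against alternatives whose error densities are within a factor $1+o(1)$ of the Laplace densities. The rate there is $n^{-2/9}$ with one regressor and $n^{-2/13}$ with two. If the regressors contain a nonsingular normal component, one independent normal linear combination is enough to force the same bound.

The second contribution is an estimator that attains $r_n$ and does not use $\alpha$. Its rate is uniform over regressors with bounded third moments and a covariance matrix bounded away from singularity. These may be normal, nearly normal, or discrete.

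The third contribution concerns inference. We construct a confidence set that is uniformly valid without polynomial decay, and thus also in unidentified models. When the decay is polynomial, its diameter is at most of order
$$\bar r_n=r_n(\ln n)^{(2\alpha-3)/(2\alpha+1)}.$$
At the normal–Laplace models no uniformly valid set has smaller order, so the logarithmic factor is exact.

The closest earlier results estimate the variance of a normal variable that is observed with unknown nonnormal noise (Matias, 2002; Butucea and Matias, 2005). Belomestny et al. (2019) treat covariance matrices. The optimal rates in these papers are logarithmic, and plugging their estimators into our model gives logarithmic guarantees. We are not aware of an earlier polynomial rate or lower bound for the coefficients in this case. A polynomial rate is possible because the coefficients are given by the null vector of a singular covariance matrix. In that direction the characteristic function of the observables has no normal factor.

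Several ideas are borrowed. Letting a nonnormal variable imitate a normal one up to a given frequency is the basis of the lower bounds of Jacod and Reiß (2014) and Belomestny et al. (2019). Here $p+1$ such imitations must cancel along the null vector. The two-point arguments are standard (Low, 1997; Tsybakov, 2009). Our estimator examines the log characteristic function near the rays used by Ben-Moshe (2021), but at diverging frequencies, and it uses Le Cam's device of discretizing the parameter.

Section 2 gives the assumptions and lower bounds. Section 3 gives the estimator and confidence set. Section 4 concludes, and the appendix contains the proofs.

**Notation.** Euclidean and operator norms are written $\|\cdot\|$, and $\langle x\rangle=1+\|x\|$. The $k$-th standard basis vector is $e_k$ and $\mathbf 1$ is a vector of ones. A model $P$ consists of a coefficient vector $\beta(P)$ and distributions for the unobservables. We also use $P$ for probabilities under the model. The chi-squared divergence between the laws of one observation is $\chi^2(\tilde P,P)$. The positive constants $c$ and $C$ may change from line to line.

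## 2 Lower bounds

We observe $n$ independent copies of $(X,Y)$, where
$$X=X^*+\eta,\qquad Y=\beta'X^*+\varepsilon,\tag{1}$$
and $X^*,\eta\in\mathbb R^p$. The errors need not be centered, so $\varepsilon$ absorbs any intercept. Let $f_1,\dots,f_p,f_{p+1}$ be the characteristic functions of $\eta_1,\dots,\eta_p,\varepsilon$. Fix a constant $M>1$.

**Assumption 2.1.**

(i) $X^*,\eta_1,\dots,\eta_p,\varepsilon$ are mutually independent,

(ii) $1/M<|\beta_k|<M$ for $k=1,\dots,p$,

(iii) $E\|X^*\|^3<M$ and the eigenvalues of $\Sigma=\operatorname{Var}(X^*)$ exceed $1/M$,

(iv) $E\|\eta\|+E|\varepsilon|<M$ and $\int|f_{p+1}(s)|\,ds<M$.

Let $\mathcal P$ be the class of these models. For large $M$ it includes models in which every unobservable is normal and $\beta$ is not identified.

**Assumption 2.2.** There are orders $\alpha_1,\dots,\alpha_p\ge0$ and $\alpha_{p+1}>1$, with sum $\alpha$, such that for every $k$,
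$$1/M<\inf_s\langle s\rangle^{\alpha_k}|f_k(s)|\le\sup_s\langle s\rangle^{\alpha_k}|f_k(s)|<M.$$

Let $\mathcal P_\alpha\subset\mathcal P$ be the models that also satisfy this assumption. Their errors are ordinary smooth in the sense of Fan (1991), so none has a nondegenerate normal component. The sum $\alpha$ is the order of the residual $Y-\beta'X$.

The next assumption describes the models at which we prove local lower bounds.

**Assumption 2.3.**

(i) $X^*=G+W$, where $G\sim N(0,\Sigma_G)$ with $\Sigma_G$ positive definite, $W$ is independent of $G$, and $v'W=0$ for some nonzero $v\in\mathbb R^p$.

(ii) For $k=1,\dots,p+1$, the $k$-th error has order $\alpha_k>1$ and a positive density $q_k$. There are $\nu\in(0,1]$ and $y_k,A_0>0$ such that $\int e^{y_k|x|}q_k(x)\,dx<\infty$ and, for all real $x,z,s$ and $|y|\le y_k$,
$$\left|\ln\frac{q_k(x+z)}{q_k(x)}\right|\le A_0(|z|^\nu+|z|),\qquad q_k(x)\ge\frac{e^{-2y_k|x|}}{A_0},\qquad|f_k(s+iy)|\le A_0\langle s\rangle^{-\alpha_k}.$$

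Normal regressors correspond to $W=0$. For an example of part (ii), call a distribution *symmetric gamma of order $a$* if its characteristic function is $(1+\theta^2s^2)^{-a/2}$ for some $\theta>0$. The Laplace distribution has order two.

**Lemma 2.1.** *Symmetric gamma errors of orders greater than one satisfy Assumption 2.3(ii).*

An observationally equivalent model would be obtained by moving normal variance between the regressors and the errors. Our errors have no normal variance to give up. The following lemma shows that they can appear to give up a variance of order $\lambda/T^2$ at frequencies below $T$.

**Lemma 2.2.** *Let $P\in\mathcal P_\alpha$ satisfy Assumption 2.3. There are $c_0,C,T_0>0$, depending only on $P$ and $M$, with the following property. For all $T\ge T_0$ and $0<\lambda\le c_0\ln T$ there is a model $\tilde P\in\mathcal P$ such that*

*(i) $\tilde\beta=\beta+\lambda T^{-2}v$ and $\tilde X^*=\tilde G+W$, where $\tilde G$ is centered normal, independent of $W$, and $\|\operatorname{Var}(\tilde G)-\Sigma_G\|\le C\lambda T^{-2}$,*

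*(ii) $\sup_x|\tilde q_k(x)/q_k(x)-1|\le CT^{-\nu/2}$ and $e^{-C\lambda}\le|\tilde f_k/f_k|\le e^{C\lambda}$ for every $k$,*

*(iii) $\chi^2(\tilde P,P)\le C\lambda^2T^{-2\alpha-1}$.*

The exponent in part (iii) comes from a cancellation. Put $\delta=\lambda/T^2$. Above frequency $T$ the imitation stops, and each error leaves a discrepancy of order $\delta t^2$ in the log characteristic function at frequency $t$. The data are informative only near the line through $(\beta',-1)'$. There the $p+1$ discrepancies cancel to leading order, and their sum has order $\delta t$. The divergence is therefore of order $\int_T^\infty(\delta t)^2t^{-2\alpha}dt$.

**Theorem 2.1.** *Let $P\in\mathcal P_\alpha$ satisfy Assumption 2.3.*

*(i) There are $c>0$ and models $P_n\in\mathcal P_\alpha$ of the form in Lemma 2.2, with $T\to\infty$, such that every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\max_{Q\in\{P,P_n\}}Q\big(\|\hat\beta-\beta(Q)\|\ge c\,r_n\big)\ge\tfrac13.$$

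*(ii) For each $\gamma\in(0,1/3)$ there is $c>0$ such that every sequence of confidence sets with $\liminf_n\inf_{Q\in\mathcal P}Q(\beta(Q)\in\hat{\mathcal C})\ge1-\gamma$ satisfies*
$$\liminf_{n\to\infty}P\big(\operatorname{diam}\hat{\mathcal C}\ge c\,\bar r_n\big)\ge1-3\gamma.$$

Part (ii) holds at the fixed model $P$. Its proof uses coverage only at $P$ and at the models in Lemma 2.2, whose errors have no normal component. Thus the bound persists even if one knows that no error has a normal component. When $W=0$, it also persists if one knows that the regressors are normal.

## 3 Estimation

This section shows that both bounds are attained. Assumption 2.3 is not needed for the upper bounds.

For $b,u\in\mathbb R^p$ and $t\in\mathbb R$, define
$$\psi(b,t,u)=E\big[e^{it(b'X-Y)+iu'X}\big],\qquad L=\ln|\psi|.$$
Let $\ell(u)=\ln|E[e^{iu'X^*}]|$ and $g_k=\ln|f_k|$. These functions are even and nonpositive. With $w=b-\beta$, independence gives
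$$L(b,t,u)=\ell(wt+u)+\sum_{k=1}^pg_k(b_kt+u_k)+g_{p+1}(t).\tag{2}$$

Choose $h\in(0,1/4]$, depending only on $p$ and $M$, such that for every model in $\mathcal P$,
$$\ell(x)\ge-\ln2\quad\text{and}\quad\|\nabla^2\ell(x)+\Sigma\|\le\frac1{2M\sqrt p}\qquad\text{for }\|x\|\le4h.\tag{3}$$
This is possible because $\nabla^2\ell(0)=-\Sigma$ and the first three derivatives of the characteristic function of $X^*$ are bounded by $M$.

When $b=\beta$, the first term in (2) has a peak at $u=0$ for every $t$. We measure the average height and the average asymmetry of this peak by
$$R(b,T)=\min_{\|u\|=h}\int_0^T\big[L(b,t,0)-L(b,t,u)\big]dt,$$
$$H_k(b,\tau)=\int_{\tau/2}^{\tau}\big[L(b,t,he_k)-L(b,t,-he_k)\big]dt,\qquad k=1,\dots,p.$$
Write $H=(H_1,\dots,H_p)'$. Each unknown $g_k$ is a function of one variable, so its contribution to these integrals telescopes.

**Lemma 3.1.** *Let $P\in\mathcal P$, let $1/(2M)\le|b_k|\le2M$ for all $k$, and put $w=b-\beta$. Suppose that $|L(b,t,u)|\le\Lambda$ for $0\le t\le T$ and $\|u\|\le h$. Then, with constants depending only on $p$ and $M$,*

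*(i) $\|w\|R(b,T)\le C\Lambda$,*

*(ii) if $\|w\|T\le c$ then $R(b,T)\ge cT-C\Lambda$,*

*(iii) if $0<\tau\le T$ and $\|w\|\tau\le h$ then $H(b,\tau)=A+B$, where $c\tau^2\|w\|\le\|A\|\le C\tau^2\|w\|$ and $\|B\|\le C\Lambda$. If $P\in\mathcal P_\alpha$ then also $\|B\|\le C(1+\alpha)$.*

Let $\hat\psi$ be the sample mean corresponding to $\psi$, and define $\hat L,\hat R,\hat H$ from it. Let $\kappa$ be either $1$ or $\ln n$. Let $\mathcal T$ be the set of powers of two in $[e^{\sqrt{\ln n}},n]$. For $T\in\mathcal T$ put
$$\mu_T=\frac1\kappa\sqrt{\frac Tn},\qquad\mathcal B_T=\Big\{b\in\frac{\kappa}{T^2}\mathbb Z^p:\ \frac1{2M}\le|b_k|\le2M\text{ for all }k\Big\}.$$
A pair $(b,T)$ with $T\in\mathcal T$ and $b\in\mathcal B_T$ is *admissible* if

(a) $|\hat\psi(b,t,u)|\ge\mu_T$ for $0\le t\le T$ and $\|u\|\le3h$,

(b) $\hat R(b,T)\ge T/\ln n$,

(c) $\|\hat H(b,\tau)\|\le T^{3/4}$ for $0<\tau\le T$.

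Condition (a) ensures that the logarithms are well estimated. Conditions (b) and (c) place $b$ in the range of Lemma 3.1(iii). Define
$$\hat s=\min_{(b,T)\text{ admissible}}\frac{\|\hat H(b,T)\|+\kappa}{T^2},\tag{4}$$
and let $\hat\beta$ be the value of $b$ at a minimizer. If no pair is admissible, set $\hat s=\infty$ and $\hat\beta=0$. The procedure uses $M$ but not the orders of the errors.

**Theorem 3.1.** *Let $\gamma\in(0,1)$.*

*(i) Take $\kappa=1$. For every $\alpha>1$ there is $C$ such that*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_\alpha}P\big(\|\hat\beta-\beta\|>Cr_n\big)\le\gamma.$$

*(ii) Take $\kappa=\ln n$. There is $K$, depending only on $p$, $M$ and $\gamma$, such that $\hat{\mathcal C}=\{b:\|b-\hat\beta\|\le K\hat s\}$ satisfies*
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\beta\in\hat{\mathcal C})\ge1-\gamma.$$
*Moreover, for every $\alpha>1$ and $\gamma'>0$ there is $C$ such that*
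$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_\alpha}P\big(\operatorname{diam}\hat{\mathcal C}>C\bar r_n\big)\le\gamma'.$$

Theorems 2.1 and 3.1 match at every model covered by Theorem 2.1. With normal regressors and Laplace errors, $\alpha=2(p+1)$ and
$$r_n=n^{-2/(4p+5)},\qquad\bar r_n=n^{-2/(4p+5)}(\ln n)^{(4p+1)/(4p+5)}.$$

Assumption 2.3 implies $\alpha>p+1$. If both models in the lower bound may vary with $n$, the argument covers every $\alpha$ for which $r_n$ is slower than $n^{-1/2}$.

**Corollary 3.1.** *Let $\alpha>3/2$, and let $M$ be sufficiently large given $p$ and $\alpha$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\hat\beta}\sup_{P\in\mathcal P_\alpha}P\big(\|\hat\beta-\beta\|\ge c\,r_n\big)\ge\tfrac13,$$
*even if the supremum is restricted to normal regressors. Hence $r_n$ is the minimax rate over $\mathcal P_\alpha$.*

## 4 Conclusion

When the errors are independent and ordinary smooth, the coefficients in (1) can be estimated at a polynomial rate without nonnormal regressors. Under Assumption 2.1 and for total smoothness $\alpha>3/2$, the best uniform rate is $n^{-2/(2\alpha+1)}$, and normal regressors are a least favorable case. Each further regressor with a Laplace error slows this rate. At the normal–Laplace models, inference that does not presume ordinary smoothness costs an exactly determined logarithmic factor. The procedures are designed to attain these orders. We have not optimized their constants or studied their finite sample behavior, and we do not claim optimality for $\alpha\le3/2$.

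## References

Belomestny, D., M. Trabs, and A. B. Tsybakov (2019). Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli* 25, 1901–1938.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37, 633–663. Numbering follows arXiv:1404.1473, March 2020 version.

Butucea, C. and C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Erickson, T. and T. M. Whited (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. *Econometric Theory* 18, 776–799.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Geary, R. C. (1941). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

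Hong, H. and E. Tamer (2003). A simple estimator for nonlinear error in variable models. *Journal of Econometrics* 117, 1–19.

Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* 6, 271–292.

Nghiem, L. H., M. C. Byrd, and C. J. Potgieter (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* 107, 841–856.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs

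### A.1 Proof of Lemma 2.1

By scaling, take $\theta=1$, and choose $y_k=3/4$. For $|y|\le3/4$ we have $|1+(s+iy)^2|\ge7/16+s^2$, which gives the bound on the characteristic function.

The density $q$ is proportional to $|x|^\vartheta K_\vartheta(|x|)$, where $\vartheta=(a-1)/2>0$ and $K_\vartheta$ is the modified Bessel function. It is positive and continuous. Since $K_\vartheta(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ as $x\to\infty$, both tail conditions hold.

The identity $(x^\vartheta K_\vartheta)'=-x^\vartheta K_{\vartheta-1}$ and the same asymptotics show that $(\ln q)'$ is bounded on $|x|\ge1$. For $0<\nu<\min(1,a-1)$, the function $|s|^\nu(1+s^2)^{-a/2}$ is integrable. By Fourier inversion $q$ is $\nu$-Hölder, and so is $\ln q$ on $[-1,1]$. Together these facts give the bound on the increments of $\ln q$. ∎

### A.2 Proof of Lemma 2.2

Multiplying $X_k$, $X_k^*$ and $\eta_k$ by $\beta_k$, and dividing $v_k$ by $\beta_k$, changes only constants. We may therefore assume $\beta=\mathbf 1$. Put $d=p+1$ and work with
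$$Z=(X',-Y)'=G^\circ+W^\circ+(\eta',-\varepsilon)',$$
where $G^\circ=(G',-\mathbf 1'G)'$ and $W^\circ=(W',-\mathbf 1'W)'$. In this proof $f_d$ and $q_d$ refer to $-\varepsilon$. Let $\Gamma=\operatorname{Var}(G^\circ)$, so that $\Gamma\mathbf 1=0$. Let $\delta=\lambda/T^2$, which is small when $T_0$ is large. The constants $C$ below do not depend on $c_0\le1$.

**The regressors.** Put $a=\mathbf 1+\delta(v',0)'\in\mathbb R^d$, and let $D$ be diagonal with entries $D_k=-(\Gamma a)_k/a_k$. Since $\Gamma a=O(\delta)$ and $\sum_ka_kD_k=-\mathbf 1'\Gamma a=0$,
$$|D_k|\le C\delta,\qquad\Big|\sum_{k=1}^dD_k\Big|\le C\delta^2.\tag{5}$$
The matrix $\tilde\Gamma=\Gamma+D$ satisfies $\tilde\Gamma a=0$. Its upper left $p\times p$ block $\tilde\Sigma_G=\Sigma_G+O(\delta)$ is positive definite.

Every $s\in\mathbb R^d$ can be written as $s=ta+(u',0)'$, and then $s'\tilde\Gamma s=u'\tilde\Sigma_Gu$. Thus $\tilde\Gamma$ is the covariance matrix of $(\tilde G',-\tilde\beta'\tilde G)'$, where $\tilde G\sim N(0,\tilde\Sigma_G)$ and $\tilde\beta=\mathbf 1+\delta v$. Take $\tilde X^*=\tilde G+W$. This proves (i). Since $v'W=0$, the contribution $W^\circ$ to $Z$ is the same in both models.

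**The errors.** Fix an integer $N\ge\alpha$. Let $m(z)=\exp(-z^{2N})$, $\omega(z)=z^2m(z)$ and $\lambda_k=D_kT^2/2$, so that $|\lambda_k|\le C\lambda$. Define
$$\tilde f_k(s)=f_k(s)\exp\{\lambda_k\omega(s/T)\}.\tag{6}$$
On the strip $|\operatorname{Im}z|\le2$ we have $|m(z)|\le C\exp(-|z|^{2N}/2)$. Hence $\omega$ is bounded there, which gives the second bound in (ii).

Shifting the contour in the inversion formula shows that $\omega(s)=\int e^{isx}J(x)\,dx$ for a real even function $J$ with $|J(x)|\le Ce^{-2|x|}$. The convolution series $J_k=\sum_{j\ge1}\lambda_k^jJ^{*j}/j!$ has Fourier transform $e^{\lambda_k\omega}-1$. It satisfies $\int J_k=0$ and $\int e^{|x|}|J_k(x)|\,dx\le e^{C\lambda}$. Therefore $\tilde f_k$ is the Fourier transform of
$$\tilde q_k(x)=q_k(x)+\int\big[q_k(x-z/T)-q_k(x)\big]J_k(z)\,dz.$$
For large $T$, Assumption 2.3(ii) gives $|q_k(x-z/T)/q_k(x)-1|\le CT^{-\nu}e^{|z|}$. If $c_0$ is small, it follows that
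$$|\tilde q_k/q_k-1|\le CT^{-\nu}e^{C\lambda}\le CT^{-\nu/2}.$$
Thus $\tilde q_k$ is positive and integrates to one, and (ii) holds.

Take $0<\vartheta<\min(2,\alpha_d-1)$. Since $|\omega(x)|\le C|x|^\vartheta$ on the real line,
$$\int|\tilde f_d-f_d|\le C\lambda e^{C\lambda}T^{-\vartheta},$$
which tends to zero when $c_0$ is small. The other quantities in Assumption 2.1 converge to their values under $P$ by (i) and (ii). The inequalities in that assumption are strict, so $\tilde P\in\mathcal P$ for large $T_0$.

**The divergence.** Adding the same independent vector $W^\circ$ cannot increase $\chi^2$, so assume $W=0$. Let $q,\tilde q$ be the densities of $Z$ and $\Psi,\tilde\Psi$ their characteristic functions. Assumption 2.3(ii) gives
$$q(x)\ge c\exp\Big(-2\sum_ky_k|x_k|\Big),\qquad|f_k(s\pm iy_k)|\le C\langle s\rangle^{-\alpha_k}.\tag{7}$$
The rest of the proof uses only (5)–(7), the exponential moments of the errors, and $\alpha>3/2$.

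By (7) and Plancherel's theorem,
$$\chi^2(\tilde P,P)\le C\sum_y\int(\tilde q-q)^2(x)\,e^{-2y'x}dx\le C\sum_y\int_{\mathbb R^d}|\tilde\Psi-\Psi|^2(s+iy)\,ds,\tag{8}$$
where $y$ ranges over the $2^d$ vectors $(\pm y_1,\dots,\pm y_d)'$. Fix $y$, put $z=s+iy$, and write $s=t\mathbf 1+(u',0)'$. This change of variables has Jacobian one. We have $\operatorname{Re}(z'\Gamma z)=u'\Sigma_Gu-y'\Gamma y$ and $\langle t+u_k\rangle\ge\langle t\rangle/\langle u\rangle$. Therefore
$$|\Psi(z)|\le Ce^{-c\|u\|^2}\langle t\rangle^{-\alpha}.\tag{9}$$

First suppose $|t|\le1/\delta$. By (6), $\tilde\Psi(z)=\Psi(z)e^{U}$, where
$$U=\sum_kD_k\,\rho(z_k),\qquad\rho(\zeta)=\tfrac12\zeta^2\{m(\zeta/T)-1\}.$$
Let $\Phi(x)=x\min\{1,(x/T)^{2N}\}$. On the strip $|\operatorname{Im}\zeta|\le\max_ky_k$ and for large $T$,
$$|\rho(\zeta)|\le C|\zeta|\Phi(|\zeta|),\qquad|\rho'(\zeta)|\le C\Phi(|\zeta|).$$
Since $|z_k-t|\le C\langle u\rangle$ and $\delta|t|\le1$, (5) yields
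$$|U|\le\Big|\sum_kD_k\Big|\,|\rho(t)|+\sum_k|D_k|\,|\rho(z_k)-\rho(t)|\le C\delta\langle u\rangle\,\Phi(|t|+C\langle u\rangle).$$
The right side is at most $C\delta\langle u\rangle^{2N+2}\Phi(\langle t\rangle)$. It is also at most $C\langle u\rangle+C\delta\langle u\rangle^2$.

Now use $|e^U-1|\le|U|e^{|U|}$, with the first bound for $|U|$ and the second in the exponent. For small $\delta$, the normal factor in (9) absorbs all the dependence on $u$. This region therefore contributes to (8) at most
$$C\delta^2\int_1^\infty\Phi(x)^2x^{-2\alpha}dx\le C\delta^2T^{3-2\alpha},$$
because $3<2\alpha<4N+3$.

For $|t|>1/\delta$ we bound the two functions separately. In the coordinates $s=ta+(u',0)'$, which have the same $t=s_d$, the function $\tilde\Psi$ satisfies (9) with an extra factor $e^{C\lambda}$. This region contributes at most
$$Ce^{C\lambda}\delta^{2\alpha-1}=C\delta^2T^{3-2\alpha}\cdot e^{C\lambda}(\lambda/T)^{2\alpha-3}.$$
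The last factor is bounded when $c_0$ is small. Since $\delta^2T^{3-2\alpha}=\lambda^2T^{-2\alpha-1}$, (iii) follows. ∎

### A.3 Proof of Theorem 2.1

Let $P_n$ be the model in Lemma 2.2 with $T=(C_1n\lambda^2)^{1/(2\alpha+1)}$. Then $n\chi^2(P_n,P)\le C/C_1$. The total variation distance between the laws of the two samples is at most $\frac12(e^{C/C_1}-1)^{1/2}$, which can be made arbitrarily small by taking $C_1$ large. Also,
$$\|\beta(P_n)-\beta(P)\|=\|v\|\,C_1^{-2/(2\alpha+1)}\,r_n\,\lambda^{(2\alpha-3)/(2\alpha+1)}.\tag{10}$$

(i) Take $\lambda$ to be a small constant. Lemma 2.2(ii) and the strict inequalities in Assumption 2.2 give $P_n\in\mathcal P_\alpha$ for large $n$. Choose $C_1$ so that the total variation distance is at most $1/3$. An estimate cannot be at distance less than half of (10) from both coefficient vectors. The two error probabilities therefore sum to at least $2/3$.

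(ii) Take $\lambda=c_0(\ln n)/(2\alpha+1)$, so that $\lambda\le c_0\ln T$ for large $n$. Choose $C_1$ so that the total variation distance is at most $\gamma$. Under $P$, the set $\hat{\mathcal C}$ contains $\beta(P)$ with probability at least $1-\gamma-o(1)$. It contains $\beta(P_n)$ with probability at least $1-2\gamma-o(1)$. When it contains both, its diameter is at least (10), which is a constant multiple of $\bar r_n$. ∎

### A.4 Proof of Lemma 3.1

Every term in (2) is nonpositive, so each lies in $[-\Lambda,0]$ on the stated range. For a continuous function $g$ and $a\ne0$, taking an antiderivative gives
$$\int_{t_0}^{t_1}[g(at+x_1)-g(at+x_0)]\,dt=\frac1a\int_{x_0}^{x_1}[g(at_1+x)-g(at_0+x)]\,dx.\tag{11}$$
Apply this with $g=g_k$ and $a=b_k$. It shows that the errors contribute at most $C\Lambda$ in absolute value to each integral defining $R$ and $H$.

(i) Suppose $w\ne0$ and take $u=hw/\|w\|$. Apply (11) with $g(x)=\ell(xw/\|w\|)$ and $a=\|w\|$. The contribution of $\ell$ is at most $h\Lambda/\|w\|$. The claim follows because $\|w\|\le C$.

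(ii) By (3), $\ell$ is Lipschitz on the ball of radius $4h$, and $-\ell(u)\ge h^2/(4M)$ when $\|u\|=h$. If $\|w\|T$ is small enough, then $\ell(wt)-\ell(wt+u)\ge h^2/(8M)$ for $0\le t\le T$. Integrating gives the claim.

(iii) Let $A$ be the contribution of $\ell$ and $B$ that of the errors. Since $\ell$ is even,
$$\ell(wt+he_k)-\ell(wt-he_k)=\frac{ht}2\int_{-1}^1\!\int_{-1}^1e_k'\nabla^2\ell(x_1he_k+x_2wt)\,w\;dx_1dx_2.$$
By (3) and integration over $t$,
$$\big\|A+\tfrac34h\tau^2\Sigma w\big\|\le\tfrac34h\tau^2\,\frac{\|w\|}{2M}.$$
The bounds on $A$ follow from $\|w\|/M\le\|\Sigma w\|\le M\|w\|$. By (11),
$$B_k=\frac1{b_k}\int_{-h}^h\big[g_k(b_k\tau+x)-g_k(b_k\tau/2+x)\big]dx.$$
Under Assumption 2.2 the integrand is at most $2\ln M+\alpha\ln8$ in absolute value. ∎

### A.5 Proof of Theorem 3.1

Take $n$ large. In Steps 1–3 all bounds are uniform over $P\in\mathcal P$ and $T\in\mathcal T$, and constants depend only on $p$ and $M$. We use repeatedly that any positive power of $\min\mathcal T$ dominates any power of $\ln n$.

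**Step 1: Uniform approximation.** Let $\mathcal E$ be the event that $|\hat\psi-\psi|\le n^{-1/2}\ln n$ whenever $\max_k|b_k|\le2M$, $0\le t\le n$ and $\|u\|\le1$. The corresponding frequencies lie in a ball of radius $Cn$ in $\mathbb R^{p+1}$. This ball has a $1/n$-net with at most $Cn^{2p+2}$ points.

By Hoeffding's inequality, the deviation at each point of the net exceeds $\frac12n^{-1/2}\ln n$ with probability at most $4e^{-c(\ln n)^2}$. By Markov's inequality and the first moment bounds, $\hat\psi-\psi$ is $\sqrt n$-Lipschitz in the frequency with probability $1-o(1)$. Hence $P(\mathcal E)=1-o(1)$.

On $\mathcal E$, the inequality $|\hat\psi|\ge\mu_T$ implies $|\psi|\ge\mu_T/2$. Wherever $|\psi|\ge\mu_T/2$, we have $|L|\le\ln n$, and the relative error $\Delta=(\hat\psi-\psi)/\psi$ satisfies
$$|\Delta|\le2\kappa T^{-1/2}\ln n=o(1).\tag{12}$$
Thus, under condition (a), Lemma 3.1 applies with $\Lambda=\ln n$, and
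$$|\hat R(b,T)-R(b,T)|+\sup_{0<\tau\le T}\|\hat H(b,\tau)-H(b,\tau)\|\le C\sqrt T(\ln n)^2=o(T^{3/4}).\tag{13}$$

**Step 2: Localization.** Call a pair with $T\in\mathcal T$ and $b\in\mathcal B_T$ *feasible* if $\|b-\beta\|\le h/T$ and $|\psi(b,t,u)|\ge\mu_T/2$ for $0\le t\le T$ and $\|u\|\le3h$. The set of feasible pairs is not random. We claim that on $\mathcal E$ every admissible pair is feasible.

The bound on $\psi$ follows from Step 1. Condition (b), (13) and Lemma 3.1(i) give $\|w\|\le C(\ln n)^2/T$. Suppose that $\|w\|>h/T$. Lemma 3.1(iii) with $\tau=h/\|w\|$ then gives
$$\|H(b,\tau)\|\ge\frac{ch^2}{\|w\|}-C\ln n\ge\frac{cT}{(\ln n)^2}.$$
This contradicts condition (c) and (13), which proves the claim.

**Step 3: Sampling error at feasible pairs.** Write $j=T^2\|b-\beta\|/\kappa$. For each $T$ and $z\ge0$, at most $(2z+1)^p$ points of $\mathcal B_T$ have $j\le z$. Fix $x\ge1$. We show that with probability at least $1-Ce^{-cx}-o(1)$, the event $\mathcal E$ holds and all feasible pairs satisfy
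$$\|\hat H(b,T)-H(b,T)\|\le C\kappa(x+\sqrt j).\tag{14}$$

Each coordinate of $\hat H-H$ is a difference of two integrals $\operatorname{Re}\int_{T/2}^T\ln(1+\Delta)\,dt$, with $u=\pm he_k$. Fix one of these $2p$ values of $u$. By (12), on $\mathcal E$ the integral equals
$$\operatorname{Re}\big(I_1-\tfrac12I_2\big)+O\big((\ln n)^6/\sqrt T\big),\qquad I_1=\int_{T/2}^T\Delta\,dt,\quad I_2=\int_{T/2}^T\Delta^2dt.$$
The remainder is $o(1)$. Let $\phi(t)=e^{it(b'X-Y)+iu'X}$ and $F=|f_{p+1}|$. By (2), $|\psi(b,t,u)|\le F(t)$ for all arguments, and $\int F<M$.

*The linear term.* We may assume that a feasible pair exists. Let $(b^*,T^*)$ be one with the largest $T$. For any feasible $(b,T)$ and $0\le t\le T$,
$$\psi(b,t,u)=\psi\big(b^*,t,u+(b-b^*)t\big),\qquad\|u+(b-b^*)t\|\le3h.$$
Hence $|\psi(b,t,u)|\ge\mu_{T^*}/2$.

The term $I_1$ is the centered sample mean of $V=\int_{T/2}^T\phi(t)/\psi(b,t,u)\,dt$. Put $\sigma=\kappa\sqrt{T/T^*}$. Since $T\le n$ and $|E[\phi(t)\overline{\phi(t')}]|\le F(t-t')$,
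$$|V|\le T/\mu_{T^*}\le n\sigma,\qquad E|V|^2\le2MT/\mu_{T^*}^2=2Mn\sigma^2.$$
Bernstein's inequality gives $P(|\operatorname{Re}I_1|>\sigma z)\le2e^{-cz}$ for $z\ge1$. Writing $T=2^{-l}T^*$ and taking $z=2^{l/2}(x+\sqrt j)$, we obtain
$$P\big(|\operatorname{Re}I_1|>\kappa(x+\sqrt j)\big)\le2\exp\{-c(x+\sqrt j+2^{l/2}-1)\}.$$
The sum of these bounds over $b$ and $l\ge0$ is at most $Ce^{-cx}$.

*The quadratic term.* On $\mathcal E$, (12) gives $|I_2|\le4\kappa(\ln n)^3$. This is at most $4\kappa\sqrt j$ if $j\ge(\ln n)^6$. At most $C(\ln n)^{6p+1}$ feasible pairs remain.

For these pairs let $\xi(t)=\phi(t)-E\phi(t)$. Expanding a fourth moment of a centered sample mean gives
$$E|I_2|^2\le\frac{16}{\mu_T^4}\int_{T/2}^T\!\int_{T/2}^T\left(\frac{16}{n^3}+\frac{|E\xi(t)^2|\,|E\xi(t')^2|+2\,|E\xi(t)\overline{\xi(t')}|^2}{n^2}\right)dt\,dt'.$$
Here
$$|E\xi(t)^2|\le F(2t)+F(t),\qquad|E\xi(t)\overline{\xi(t')}|\le\min\{1,\,F(t-t')+F(t)F(t')\}.$$
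Therefore $E|I_2|^2\le CT/(n^2\mu_T^4)=C\kappa^4/T$, and $P(|I_2|>\kappa)\le C\kappa^2/T$. The sum of these probabilities over the remaining pairs is $o(1)$. This proves (14).

**Step 4: The criterion bounds the error.** From now on, work on the event in Step 3. For an admissible pair, Step 2, Lemma 3.1(iii) and (14) give
$$c\kappa j\le\|\hat H(b,T)\|+\|B\|+C\kappa(x+\sqrt j).$$
Since $C\sqrt j\le cj/2+C^2/(2c)$, it follows that
$$T^2\|b-\beta\|\le C\big(\|\hat H(b,T)\|+\|B\|+\kappa x\big).$$
If $\kappa=\ln n$, then $\|B\|\le C\kappa$ for every $P\in\mathcal P$. If $\kappa=1$, the same bound holds on $\mathcal P_\alpha$, with $C$ also depending on $\alpha$. In both cases (4) gives
$$\|\hat\beta-\beta\|\le Cx\hat s.\tag{15}$$
This also holds when no pair is admissible, since then $\hat s=\infty$. Choosing $x$ large proves the coverage claim in (ii).

**Step 5: The size of the criterion.** Let $P\in\mathcal P_\alpha$, and allow constants to depend on $\alpha$. Let $T$ be the largest power of two not exceeding $c_1(n\kappa^2)^{1/(2\alpha+1)}$. Then $T\in\mathcal T$. Let $b$ be a point of $\kappa T^{-2}\mathbb Z^p$ nearest to $\beta$. Then $b\in\mathcal B_T$, $j\le\sqrt p$ and $\|w\|T\to0$.

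For $0\le t\le T$ and $\|u\|\le3h$, (2), (3) and Assumption 2.2 give
$$|\psi(b,t,u)|\ge cT^{-\alpha}\ge2\mu_T,$$
provided that $c_1$ is small. The pair is therefore feasible and satisfies (a). Lemma 3.1(ii)–(iii) and (13) show that it satisfies (b) and (c), so it is admissible.

By Lemma 3.1(iii) and (14), $\|\hat H(b,T)\|\le C\kappa x$. Hence
$$\hat s\le Cx\,\kappa/T^2\le Cx\,r_n\,\kappa^{(2\alpha-3)/(2\alpha+1)}.$$
For $\kappa=1$, this and (15) prove (i). For $\kappa=\ln n$, it proves the diameter bound in (ii). ∎

### A.6 Proof of Corollary 3.1

Theorem 3.1(i) gives the upper bound. For the lower bound, start from $\beta=\mathbf 1$ and $X^*\sim N(0,I_p)$. Let $\varepsilon$ be symmetric gamma of order $\alpha$ with $\theta=1$. Let each $\eta_k$ be zero with probability $1/2$ and standard Laplace otherwise, so that its order is zero.

Take $v=e_1$, $\lambda=1$ and $y_k=3/4$. Define $\tilde\beta$, $\tilde G$, $\lambda_k$ and $J$ as in Section A.2. We obtain valid error distributions by the device of Jacod and Reiß (2014). In the first model, add to the $k$-th error an independent compound Poisson variable with Lévy density $T|\lambda_kJ(Tx)|$. In the second model, use $\tilde\beta$ and $\tilde G$, and add instead one with the nonnegative Lévy density
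$$T|\lambda_kJ(Tx)|+T\lambda_kJ(Tx).$$
Since $\int J=0$, the characteristic functions of the errors in the two models satisfy (6).

Uniformly in large $T$, the added variables have bounded exponential moments of order one and equal zero with probability bounded below. The moduli of their characteristic functions are bounded below on the real line and bounded above on $|\operatorname{Im}z|\le3/4$. Thus both models belong to $\mathcal P_\alpha$ when $M$ is large, and the second bound in (7) holds. The first bound in (7) follows by restricting to the event that all the added variables vanish and every $\eta_k$ is drawn from its Laplace part.

The last part of Section A.2 now gives $\chi^2\le CT^{-2\alpha-1}$. The coefficient vectors differ by $T^{-2}e_1$. Taking $T=(C_1n)^{1/(2\alpha+1)}$ and arguing as in Section A.3(i) completes the proof. ∎
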